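\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\al}[2]{\sigma(#1\,;#2)}
\newcommand{\av}{\overline{\sigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\area}{area}

\title{A Short Proof of Iterate Convergence\\ for Multireference Alignment}
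\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\bfseries
In multireference alignment (MRA), an unknown signal is observed many times,
each time with a circular shift and additive noise. Many reconstruction
algorithms align the data to a template, average, and use the average to update
the template. Shahverdi, Str\"om and And\'en gave a quantitative theorem stating
that such iterations converge to their infinite-data counterparts. We prove
their theorem from one geometric lemma and Chebyshev's inequality. The lemma
says that moving the template can only realign observations whose directions lie
in a few thin bands on the sphere. The proof needs no truncation of the noise,
no conditioning and no empirical process theory. It holds for every sample size
and removes the logarithmic factors from the original bound.
\end{abstract}

\section{Introduction}
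\label{sec:intro}

\emph{Multireference alignment} (MRA) asks for a signal to be estimated from
noisy copies that have been moved by unknown elements of a group. It serves as a
test case for cryo-electron microscopy, where the unknown elements are the
orientations of a molecule; see \cite{bispectrum,perry}.

We consider the cyclic model. For $r\in\Z_L$, let $\sigma_r$ be the circular
shift on $\R^L$, given by $(\sigma_r x)[m]=x[m-r]$. The observations of a signal
$x\in\R^L$ are
\[
  \xi_n=\sigma_{r_n}x+\eta_n,\qquad n=1,\dots,N,
\]
where the shifts $r_n$ are unknown and the $\eta_n$ are independent
$\mathcal N(0,\tau^2I)$ vectors with $\tau>0$. Given a template $z$, one shifts
each observation to fit $z$ as well as possible and averages. Call the result
$\av_N(z)$, and its expectation $\av(z)$. A Lipschitz update rule $a$ then
defines two maps,
\begin{equation}
\label{eq:maps}
  f_N(z)=a(z,\av_N(z)),\qquad f(z)=a(z,\av(z)).
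\end{equation}
Examples are iterated template alignment, gradient descent on the alignment
loss, and a regularized form of the moment-constrained alignment (MCA) algorithm
of Shahverdi, Str\"om and And\'en \cite{SSA}. Their convergence theorem
\cite[Theorem~3.4]{SSA} compares the $k$-fold compositions of these maps. It
states that
\begin{equation}
\label{eq:SSA}
  \PP\big(\|f_N^k(y)-f^k(y)\|\ge\epsilon\big)
  \le C_1\frac{(\log N)^{L/2}}{N}+C_2\frac{\log N}{N\epsilon^2}
\end{equation}
for $\epsilon\in(0,1)$ and $N>M$, with $M,C_1,C_2$ independent of $\epsilon$ and
$N$.

The difficulty is that $\av_N$ is discontinuous and, from the second step on, is
evaluated at a template that depends on the data. Arguments that handle this
dependence are of two kinds, which we call \emph{uniform} and \emph{local}.

\paragraph{Uniform Methods}
One can bound the sampling error at all templates in a region at once.
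Balakrishnan, Wainwright and Yu \cite{BWY} compare sample and population
iterates of expectation--maximization in this way. Balanov, Huleihel and Bendory
\cite{BHB} do so for expectation--maximization in MRA, using symmetrization and
chaining. The update in that work is smooth. For discontinuous subgradient maps
there are uniform bounds based on Vapnik--Chervonenkis dimension \cite{ruan}. To
reach \eqref{eq:SSA} by such tools, one would still have to prove a Lipschitz
estimate for $\av$.

\paragraph{Local Methods}
The only argument for \eqref{eq:SSA} that we know of is the original one
\cite[Appendix~B]{SSA}, which takes five lemmas and a proposition. It proceeds by
induction on $k$ and counts the observations whose alignment changes within a
small ball of templates. Counting requires bounded summands, so the argument
conditions on $\max_n\|\eta_n\|\le 2\tau\sqrt{\log N}$. This calls for a Chernoff
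bound and for estimates on truncated Gaussians, and it produces the logarithms in
\eqref{eq:SSA}. One step also needs repair; see Remark~\ref{rem:comparison}.

\medskip
In this work, we give a local argument that avoids the counting, and with it the
truncation. The best shift of an observation depends only on its direction. We
therefore keep its length as a weight and integrate the length out in polar
coordinates. This gives a single function of the observation, with mean $O(t)$,
that bounds the effect of every change of the template of size at most $t$. Each
iteration then costs one application of Chebyshev's inequality, and the
right-hand side of \eqref{eq:SSA} improves to $C/(N\epsilon^2)$.

Several ingredients have earlier sources. The induction along the infinite-data
iterates and the attention to near-ties between shifts come from \cite{SSA}. An
earlier arXiv version of that paper uses a form of our inequality
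\eqref{eq:switch} to differentiate the loss. Bounding the local oscillation of a
discontinuous function by an envelope with mean $O(t)$ goes back to Huber
\cite{huber}, and is related to margin conditions in vector quantization
\cite{levrard}. Balanov and Bendory \cite[Section~3.1]{BB} separate length from
direction to study one infinite-data step of hard assignment on pure noise.

The paper is organized as follows. Section~\ref{sec:prelim} fixes notation and
proves Lemma~\ref{lem:band}. Section~\ref{sec:convergence} deduces
Theorem~\ref{thm:main}, which contains \eqref{eq:SSA}. These two proofs are the
whole argument, and everything after them is supplementary.
Section~\ref{sec:algorithms} applies the theorem to specific algorithms.
Appendix~\ref{app:loss} gives short derivations of the gradient formula,
smoothness and critical points obtained in \cite{SSA}.

\section{Preliminary Results}
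\label{sec:prelim}

Alignment undoes any shift of an observation, and the noise distribution is
shift invariant. As in \cite{SSA}, we therefore take $\xi_1,\dots,\xi_N$ to be
independent copies of $\xi\sim\mathcal N(x,\tau^2I)$. A signal $z$ is
\emph{non-periodic} if its $L$ shifts are distinct.

\begin{definition}
\label{def:align}
For $z,w\in\R^L$, the \emph{aligning function} $\al{z}{w}$ is the shift
$\sigma_rw$ closest to $z$. Equivalently, $r$ maximizes $\ip{z}{\sigma_rw}$. Ties
are broken by any fixed measurable rule. We set
\[
  \av_N(z)=\frac1N\sum_{n=1}^N\al{z}{\xi_n}
  \qquad\text{and, for non-periodic $z$,}\qquad
  \av(z)=\E\,\al{z}{\xi}.
\]
\end{definition}

\subsection{Alignment Near the Discriminant}

For a non-periodic template $y$, two shifts $r\ne s$ fit $w$ equally well when
$w$ is orthogonal to the non-zero vector
\[
  v_{rs}=\sigma_{-r}y-\sigma_{-s}y.
\]
The set of $w$ whose best shift is not unique, called the discriminant in
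\cite{SSA}, thus lies in finitely many hyperplanes. In particular, $\av(y)$ does
not depend on how ties are broken. We thicken these hyperplanes to a cone.

\begin{definition}
For non-periodic $y$ and $t>0$, let
\[
  W_t=\big\{w\in\R^L:\ |\ip{v_{rs}}{w}|\le 2t\|w\|\ \text{for some }r\ne s\big\},
  \qquad
  h_t(w)=2\|w\|\,\mathbf 1_{W_t}(w).
\]
\end{definition}

The function $h_t$ bounds the effect of moving the template, and it is small on
average.

\begin{lemma}
\label{lem:band}
Let $y$ be non-periodic. There is a constant $K=K(L,x,\tau,y)$ such that, for all
$t>0$,
\begin{enumerate}[label=(\roman*)]
  \item $\|\al{z}{w}-\al{y}{w}\|\le h_t(w)$ for all $w$ and all $z$ with
  $\|z-y\|\le t$;
  \item $\E\,h_t(\xi)\le Kt$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $\al{y}{w}=\sigma_rw$ and $\al{z}{w}=\sigma_sw$. We may assume
$r\ne s$. The vector $d=\sigma_rw-\sigma_sw$ has norm at most $2\|w\|$. The
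optimality of $r$ and $s$ gives $\ip{y}{d}\ge0\ge\ip{z}{d}$, so
\begin{equation}
\label{eq:switch}
  0\le\ip{y}{d}\le\ip{y-z}{d}\le 2t\|w\|.
\end{equation}
Since $\ip{y}{d}=\ip{v_{rs}}{w}$, we have $w\in W_t$, and hence
$\|d\|\le 2\|w\|=h_t(w)$.

(ii) For $L=1$ the set $W_t$ is empty, so let $L\ge2$. The cone $W_t$ meets the
unit sphere in finitely many bands $\{\omega:|\ip{u}{\omega}|\le b\}$, where
$u=v_{rs}/\|v_{rs}\|$ and $b=2t/\|v_{rs}\|$. The latitudes in such a band span an
angle of at most $\pi b$, so its area is at most $\pi b\,|\Sph^{L-2}|$. Hence
$\area(W_t\cap\Sph^{L-1})\le At$ with $A=A(L,y)$. Polar coordinates and the
inequality $\|\rho\omega-x\|^2\ge(\rho-\|x\|)^2$ give
\[
  \E\,h_t(\xi)
  =\int_{W_t\cap\Sph^{L-1}}\int_0^\infty
     2\rho^L\,\frac{e^{-\|\rho\omega-x\|^2/(2\tau^2)}}{(2\pi\tau^2)^{L/2}}
     \,\mathrm d\rho\,\mathrm d\omega
  \le At\int_0^\infty
     2\rho^L\,\frac{e^{-(\rho-\|x\|)^2/(2\tau^2)}}{(2\pi\tau^2)^{L/2}}
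     \,\mathrm d\rho .
\]
The last integral is finite and does not depend on $t$.
\end{proof}

\section{Convergence of the Iterates}
\label{sec:convergence}

Here, as in \cite{SSA}, the map $f$ is defined on non-periodic templates. Thus
$f^k(y)$ is defined exactly when $y,f(y),\dots,f^{k-1}(y)$ are non-periodic.
Nothing is assumed about the random iterates $f_N^j(y)$.

\begin{theorem}
\label{thm:main}
Let $x\in\R^L$ and $\tau>0$. Suppose that $a\colon\R^L\times\R^L\to\R^L$ satisfies
\begin{equation}
\label{eq:lip}
  \|a(z,w)-a(z',w')\|\le C_a\big(\|z-z'\|+\|w-w'\|\big)
\end{equation}
for some $C_a>0$ and all $z,z',w,w'$, and let $f_N,f$ be as in \eqref{eq:maps}.
For every $k$ and $y$ for which $f^k(y)$ is defined, there is a constant
$C=C(C_a,L,x,\tau,k,y,f)$ such that
\[
  \PP\big(\|f_N^k(y)-f^k(y)\|\ge\epsilon\big)\le\frac{C}{N\epsilon^2}
  \qquad\text{for all $N\ge1$ and $\epsilon>0$.}
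\]
In particular, \eqref{eq:SSA} holds with $M=2$, $C_2=C$ and any $C_1>0$.
\end{theorem}

\begin{proof}
Put $y_j=f^j(y)$, $z_j=f_N^j(y)$ and $e_j=\|z_j-y_j\|$. Fix $j<k$ and $t>0$, and
take $h_t$ and $K_j$ from Lemma~\ref{lem:band} at the deterministic template
$y_j$. Define
\[
  V(w)=\big(\al{y_j}{w},\,h_t(w)\big)\in\R^{L+1},
  \qquad
  D=\Big\|\frac1N\sum_{n=1}^NV(\xi_n)-\E V(\xi)\Big\|.
\]
The vectors $V(\xi_n)$ are i.i.d., and $\|V(w)\|^2\le5\|w\|^2$. By Chebyshev's
inequality,
\begin{equation}
\label{eq:cheb}
  \PP(D\ge t)\le\frac{S}{Nt^2},\qquad\text{where } S=5\,\E\|\xi\|^2 .
\end{equation}

Suppose that $e_j<t$ and $D<t$. Lemma~\ref{lem:band}(i) holds for every template
within $t$ of $y_j$, so it applies to $z_j$ however $z_j$ depends on the data.
Together with Lemma~\ref{lem:band}(ii), it gives
\[
  \|\av_N(z_j)-\av(y_j)\|
  \le\frac1N\sum_{n=1}^Nh_t(\xi_n)+\|\av_N(y_j)-\av(y_j)\|
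  \le(K_jt+D)+D<(K_j+2)t .
\]
By \eqref{eq:lip}, $e_{j+1}<\Lambda_jt$, where $\Lambda_j=C_a(K_j+3)$. We have
shown that, for every $t>0$,
\begin{equation}
\label{eq:rec}
  \PP(e_{j+1}\ge\Lambda_jt)\le\PP(e_j\ge t)+\PP(D\ge t).
\end{equation}
Since $e_0=0$, induction using \eqref{eq:cheb} and \eqref{eq:rec} gives
$\PP(e_j\ge\epsilon)\le B_j/(N\epsilon^2)$ for all $\epsilon>0$ and $j\le k$,
where $B_0=0$ and $B_{j+1}=\Lambda_j^2(B_j+S)$. Any positive $C\ge B_k$ will do.
\end{proof}

The constant depends on $f$ only through the templates $y_0,\dots,y_{k-1}$, as do
the constants in \cite[Theorem~B.2]{SSA}.

\begin{remark}
\label{rem:comparison}
Lemma~B.4 of \cite{SSA} applies Chebyshev's inequality to a sum of indicators
without subtracting its mean, and it fails as stated. If all of its summands
equal one fixed step function with a jump inside the ball, then for small
$\epsilon$ the probability it estimates is $1$, while the claimed bound tends to
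$0$ as $N\to\infty$. The proof above accounts for the mean through the term
$K_jt$, and so confirms that \eqref{eq:SSA} is correct.
\end{remark}

\subsection{Gaussian Tails}

Any improvement of \eqref{eq:cheb} passes through \eqref{eq:rec}. We illustrate
this with Hoeffding's inequality in the following form
\cite[Theorem~2.6.2]{vershynin}: if $X_1,\dots,X_N$ are independent and centered,
and $\E\exp(X_n^2/\kappa^2)\le2$, then
$\PP(|N^{-1}\sum_nX_n|\ge s)\le2\exp(-c_0Ns^2/\kappa^2)$ for all $s>0$, where
$c_0>0$ is an absolute constant.

\begin{corollary}
\label{cor:tails}
In the setting of Theorem~\ref{thm:main}, there is a $c>0$, independent of $N$
and $\epsilon$, such that
\[
  \PP\big(\|f_N^k(y)-f^k(y)\|\ge\epsilon\big)\le 2k(L+1)\,e^{-cN\epsilon^2}.
\]
\end{corollary}

\begin{proof}
Each coordinate of $V(\xi)-\E V(\xi)$ is at most $2\|\xi\|+2\E\|\xi\|$ in absolute
value. It therefore satisfies the moment condition with some
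$\kappa=\kappa(L,x,\tau)$. A union bound over the coordinates gives
$\PP(D\ge t)\le2(L+1)\exp(-c_0Nt^2/((L+1)\kappa^2))$. Now apply \eqref{eq:rec}
$k$ times.
\end{proof}

This is optimal up to constants. Take $a(z,w)=w$ and $k\ge1$. Shifts preserve the
sum of the entries, so the component of $f_N^k(y)-f^k(y)$ along the unit vector
$(1,\dots,1)/\sqrt L$ has distribution $\mathcal N(0,\tau^2/N)$.

\subsection{Periodic Templates}

One might try to extend $f$ to periodic templates, so that $f^k(y)$ is always
defined. The following example shows that no such extension preserves
convergence.

\begin{example}
Let $L=2$, $x=0$ and $u=(1,-1)/\sqrt2$, so that $\sigma_1u=-u$. Whenever
$\ip{u}{z}\ne0$, we have $\ip{u}{\al{z}{w}}=\sgn(\ip{u}{z})\,|\ip{u}{w}|$. Put
$\mu=\E|\ip{u}{\xi}|>0$ and $\mu_N=N^{-1}\sum_n|\ip{u}{\xi_n}|$. Take
$a(z,w)=w-\mu u$ and $y=u$. Then $f(y)=0$ is periodic, and almost surely
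\[
  \ip{u}{f_N(y)}=\mu_N-\mu,\qquad
  \ip{u}{f_N^2(y)}=\sgn(\mu_N-\mu)\,\mu_N-\mu .
\]
By the central limit theorem, the second quantity converges in law to the uniform
distribution on $\{0,-2\mu\}$. Hence $f_N^2(y)$ has no deterministic limit.
\end{example}

\section{Reconstruction Algorithms}
\label{sec:algorithms}

We now apply the theorem to the two update rules discussed in \cite{SSA}.

\paragraph{Gradient Descent}
Let $a(z,w)=(1-\gamma)z+\gamma w$ with $0<\gamma\le1$. The case $\gamma=1$ is
iterated template alignment. If $y$ is non-periodic and $r\ne0$, then
\[
  \ip{y}{y-\sigma_ry}=\tfrac12\|y-\sigma_ry\|^2>0
  \qquad\text{and}\qquad
  \ip{y}{\av(y)-\sigma_r\av(y)}>0 .
\]
The second inequality holds because the best shift of $\xi$ is almost surely
unique (compare \cite[Lemma~3.3]{BB}). Thus $\ip{y}{f(y)-\sigma_rf(y)}>0$, and
$f(y)$ is again non-periodic. Theorem~\ref{thm:main} therefore applies to every
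non-periodic starting point and every $k$.

\paragraph{Moment-Constrained Alignment}
Let $\hat z$ denote the discrete Fourier transform of $z$. With the power
spectrum of $x$ known, MCA projects onto the \emph{phase manifold}
$\mathcal M=\{z\in\R^L:|\hat z[m]|=|\hat x[m]|\text{ for all }m\}$. Its update is
\[
  \widehat{a(z,w)}[m]=|\hat x[m]|\,\frac{\hat w[m]}{|\hat w[m]|},
\]
where the fraction is read as $1$ if $\hat w[m]=0$. If $x$ is non-periodic, so is
every $z\in\mathcal M$, because $\|z-\sigma_rz\|$ depends only on the power
spectrum.

This rule is not Lipschitz, and \cite{SSA} proposes to regularize it. However,
our proof uses \eqref{eq:lip} only with $(z',w')=(y_j,\av(y_j))$. For complex
numbers $\alpha$ and $\beta\ne0$,
\[
  \Big|\frac{\alpha}{|\alpha|}-\frac{\beta}{|\beta|}\Big|
  \le\frac{2|\alpha-\beta|}{|\beta|}.
\]
By Parseval's identity, this supplies the required instances of \eqref{eq:lip},
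provided that the Fourier transforms of $\av(y_0),\dots,\av(y_{k-1})$ do not
vanish on the support of $\hat x$. Under that condition, Theorem~\ref{thm:main}
and Corollary~\ref{cor:tails} hold for the exact projection.

\section{Conclusion and Outlook}

We derived the convergence of alignment iterates to their infinite-data limit
from the area of a spherical band and Chebyshev's inequality. After a fixed
number of steps, the error is of order $N^{-1/2}$. The proof of
Theorem~\ref{thm:main} uses only that the shifts are finitely many orthogonal
maps. It therefore applies to any finite orthogonal group, with templates of
trivial stabilizer in place of non-periodic ones.

The argument leaves two questions open. First, our constant can grow at least
exponentially in $k$, and it would be useful to know when a bound uniform in $k$
holds. Second, the union of bands in Lemma~\ref{lem:band} is finite only for a
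finite group. The rotation groups of cryo-electron microscopy would need a
different envelope.

\appendix
\section{The Expected Loss}
\label{app:loss}

This appendix is not needed for Theorem~\ref{thm:main}. It rederives three
further results of \cite[Section~3]{SSA}, which concern the expected loss
\[
  \mathcal L(z)=\tfrac12\,\E\|z-\al{z}{\xi}\|^2
  =\tfrac12\|z\|^2+\tfrac12\,\E\|\xi\|^2-g(z),
  \qquad g(z)=\E\max_r\ip{z}{\sigma_r\xi}.
\]
We write $\xi=x+\eta$, and $\mathcal M$ is as in Section~\ref{sec:algorithms}. The
reflection symmetry behind part (iii) is the one used in \cite{SSA}.

\begin{proposition}
The expected loss has the following properties.
\begin{enumerate}[label=(\roman*)]
  \item At every non-periodic $y$, we have $\nabla\mathcal L(y)=y-\av(y)$.
  \item For $z\in\mathcal M$, we have
  $\mathcal L(z)=\tfrac12\,\E\min_r\|z+\eta-\sigma_rx\|^2$. This is a Gaussian
  convolution in $z$, so $\mathcal L|_{\mathcal M}$ is smooth.
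  \item Every $z\in\mathcal M$ with $\hat z[m]\in\{\hat x[m],-\hat x[m]\}$ for
  all $m$ is a critical point of $\mathcal L|_{\mathcal M}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For $z$ near $y$, the optimality of the shifts gives
\[
  \ip{z-y}{\av(y)}\le g(z)-g(y)\le\ip{z-y}{\av(z)}.
\]
By Lemma~\ref{lem:band}, $\|\av(z)-\av(y)\|\le K\|z-y\|$. Hence
$\nabla g(y)=\av(y)$.

(ii) The Gaussian vectors $(\ip{z}{\sigma_r(x+\eta)})_r$ and
$(\ip{z+\eta}{\sigma_rx})_r$ have the same mean. Their covariances are
$\tau^2\ip{z}{\sigma_{r-s}z}$ and $\tau^2\ip{x}{\sigma_{r-s}x}$, which agree
because $z$ and $x$ have the same power spectrum. Their maxima thus have the same
expectation, and expanding the square gives the formula.

(iii) Parametrize $\mathcal M$ by $\hat z_\theta[m]=e^{i\theta_m}\hat x[m]$, where
$\theta_{-m}\equiv-\theta_m \pmod{2\pi}$. By Parseval's identity,
$\ip{z_{-\theta}}{\sigma_rx}=\ip{z_\theta}{\sigma_{-r}x}$. The covariance in (ii)
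does not depend on $\theta$ and is invariant under $(r,s)\mapsto(-r,-s)$. So
replacing $\theta$ by $-\theta$ only permutes, in law, the entries of the Gaussian
vector. Therefore $\mathcal L(z_\theta)$ is even and $2\pi$-periodic in $\theta$,
and its derivative vanishes wherever all $\theta_m\in\{0,\pi\}$.
\end{proof}

\end{document}
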